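\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Emax}{\mathcal{E}_\text{max}}

\title{Conformal Prediction with Jointly Annotated Partial Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction can be calibrated on partially labeled data by scoring each candidate set with its least conforming label. As the true label is always a candidate, validity appears not to depend on how the other candidates are chosen. It does, however, if they come from an annotator who has seen the whole dataset, such as a model fitted before the data is split. In this paper, we determine how much coverage can be lost. With $K$ classes, candidate sets of size $m$, $t$ training points, $n$ calibration points, and nominal level $\epsilon$, the miscoverage is at most the solution $\delta\ge\epsilon$ of $(n+1)\kl(\epsilon\|\delta)=t\log\binom{K-1}{m-1}$. This bound is asymptotically attained, even though the split is random and hidden from the annotator. For learners that minimize the optimistic superset loss, the binomial coefficient can be replaced by $K$, whatever the candidate sets. Finally, we prove that if $m$ divides $K$, no procedure with equally small prediction sets improves the asymptotic worst case by more than $m/K$.
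\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns a classifier into a set-valued predictor that covers the true label with a prescribed probability, for any data distribution and any learning algorithm \citep{vovk2005}. In its inductive form, it obtains this guarantee by calibrating on data that had no influence on the classifier \citep{papadopoulos2002}.

In partial label learning (PLL), each instance comes with a set of candidate labels that contains the true one \citep{jin2002,cour2011}. \citet{javanmardi2023} extend inductive CP to such data. Their basic rule, $\Emax$, calibrates on the largest nonconformity score in each candidate set, and its validity theorem places no explicit condition on the false candidates. Further combinations of CP with weak supervision are due to \citet{cauchois2024}, \citet{gong2025}, and \citet{fuchs2025}.

Our starting point is a detail in the experiments of \citet{javanmardi2023}. Following \citet{xu2021}, they fit a ``supermodel'' to a precisely labeled dataset, let it generate candidate sets for the same dataset, and only then split the result into a training and a calibration part. The false candidates of the training instances thus depend on the calibration data, and so does the classifier. This suggests a question that, to our knowledge, has not been asked: \emph{What remains of the coverage guarantee if the annotator never omits a true label, but sees all the data before choosing the false ones?}

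Dependence of this kind is known to be harmful elsewhere. Selecting features before a split biases error estimates \citep{ambroise2002}, a teacher's soft labels can pass held-out examples on to a student \citep{behrens2025}, and training directly on calibration data lowers conformal coverage in experiments \citep{kulavil2026}. Even adding correctly labeled points after inspecting a sample can hurt a learner \citep{larsen2026}. The closest general result is that of \citet{blanc2025}, building on \citet{blanc2022}. Consider an adversary who sees the sample and has $d$ options for altering each point. They show that it is neutralized, up to an error $\eta$, by subsampling $t$ out of $O(t^4\log^2 d/\eta^4)$ points, and that a logarithmic dependence on $d$ is in general unavoidable for subsampling.

For coverage, we obtain a sharp answer. We prove a finite-sample bound, governed by the entropy of the false candidates, and show that it is the exact asymptotic worst case for every nontrivial distribution of candidate set sizes. The data needed to restore validity is linear in the size of the training set. The worst case also separates two standard principles of PLL: likelihood maximization attains it, whereas minimizers of the optimistic superset loss transmit at most $\log K$ nats per training point. Lastly, we show that the loss is not a defect of $\Emax$, or of data splitting, since every comparably efficient procedure suffers essentially the same loss.

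\section{Background}

\subsection{Partial Label Learning}

Let $\mathcal X$ be an instance space and $\mathcal Y=\{1,\dots,K\}$, $K\ge2$. Throughout, the precise data $\mathcal D=\{(x_i,y_i)\}_{i=1}^N$ and a test point $(x_{new},y_{new})$ are drawn independently from a distribution $P$. The learner observes $\mathcal O=\{(x_i,S_i)\}_{i=1}^N$, where $y_i\in S_i\subseteq\mathcal Y$. A classifier $f$ maps each instance to a probability vector on $\mathcal Y$, and a \emph{learner} is a measurable map from partially labeled data to classifiers. Randomized learners are covered by conditioning on their seed.

Two ways of choosing $f$ from a hypothesis space $\mathcal H$ will be of special interest. The first maximizes the likelihood of the candidate sets \citep{jin2002},
\begin{equation}\label{eq:lik}
\prod_i\ \sum_{y\in S_i} f(x_i)_y .
\end{equation}
The second minimizes the optimistic superset loss of \citet{huellermeier2014},
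\begin{equation}\label{eq:opt}
\sum_i\ \min_{y\in S_i} L\big(y,f(x_i)\big)+\Omega(f),
\end{equation}
where $L$ is any loss function and $\Omega$ any regularizer. We call a learner \emph{optimistic} if it always returns the first minimizer of \eqref{eq:opt} in some fixed total order on $\mathcal H$.

\subsection{Conformal Prediction}

The indices $1,\dots,N$ are split uniformly at random into $\mathcal I_1$ and $\mathcal I_2$, of sizes $t$ and $n$. This divides $\mathcal O$ into $\mathcal O_\text{train}$ and $\mathcal O_\text{calib}$, and $\mathcal D$ into $\mathcal D_\text{train}$ and $\mathcal D_\text{calib}$. The learner fits $\hat f$ to $\mathcal O_\text{train}$, and calibration uses the multiset of scores
\[
\Emax=\Big\{1-\min_{y\in S_j}\hat f(x_j)_y : j\in\mathcal I_2\Big\}.
\]
Given $\epsilon\in(0,1)$, put $k=\lfloor\epsilon(n+1)\rfloor$. The critical score $q$ is the $k$th largest element of $\Emax$, which is also the $\lceil(n+1)(1-\epsilon)\rceil$th smallest, with $q=\infty$ if $k=0$. The prediction set and its miscoverage are
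\[
\mathcal T(x)=\{y\in\mathcal Y:\hat f(x)_y\ge1-q\},
\qquad
\err=\mathbb P\big(y_{new}\notin\mathcal T(x_{new})\big).
\]
Each element of $\Emax$ is at least the score of the corresponding true label. From this, \citet[Theorem 1]{javanmardi2023} deduce $\err\le\epsilon$. Their argument tacitly assumes, as is usual in inductive CP, that $\hat f$ does not depend on the calibration data.

We measure departures from this guarantee with the binary relative entropy
\[
\kl(\epsilon\|\delta)=\epsilon\log\frac\epsilon\delta+(1-\epsilon)\log\frac{1-\epsilon}{1-\delta},
\]
using natural logarithms. For $c\ge0$, let $\Delta(\epsilon,c)$ be the unique $\delta\in[\epsilon,1)$ with $\kl(\epsilon\|\delta)=c$. It increases continuously from $\epsilon$ to $1$ as $c$ grows, and equals $\epsilon+\sqrt{2\epsilon(1-\epsilon)c}+O(c)$ for small $c$.

\section{Conformal Prediction with Jointly Annotated Partial Labels}

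An \emph{annotator} is a randomized map that receives all of $\mathcal D$ and returns sets $S_1,\dots,S_N$ with $y_i\in S_i$. It sees neither the test point nor the split, both of which are drawn independently afterwards. We speak of \emph{separate} annotation if each $S_i$ is drawn independently from a fixed conditional distribution given $(x_i,y_i)$.

Let us first see that a very simple supermodel can destroy coverage. In the protocol of \citet{javanmardi2023}, a supermodel $\hat f_s$ adds each false label $y$ to $S_i$ with probability $\hat f_s(x_i)_y/\max_{y'\ne y_i}\hat f_s(x_i)_{y'}$, where we read $0/0$ as $0$. Let $x$ be uniform on $N/c$ cells, and let $y$ be uniform and independent of $x$. The supermodel predicts the label frequencies of $\mathcal D$ in each cell. The learner averages the uniform distributions on the training candidate sets in each cell, and predicts uniformly on $\mathcal Y$ in cells without training points.

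If no label is repeated in a cell, every candidate set there consists of all labels in the cell, so its calibration scores are below $1$. The cell of a given calibration point contains at most $c+c^2/2$ pairs of points on average, and hence has a repeated label with probability at most $(c+c^2/2)/K$. Markov's inequality then bounds the probability that $k$ calibration scores equal $1$. If fewer do, then $q<1$, and $y_{new}$ is covered only if its cell has no training point or already contains this label. Altogether,
\[
1-\err\ \le\ \frac nk\cdot\frac{c+c^2/2}{K}+e^{-ct/N}+\frac cK .
\]
For $c=5$, $K=1000$, $t=9n$, $\epsilon=0.1$, and any $N$ divisible by $100$, the coverage is below $0.2$ instead of $0.9$.

To quantify this effect in general, define the \emph{size distribution} $\sigma$ of the annotation and its entropy by
\[
\sigma_s=\frac1N\sum_{i=1}^N\mathbb P(|S_i|=s),
\qquad
H(\sigma)=\sum_{s=1}^K\sigma_s\log\frac{\binom{K-1}{s-1}}{\sigma_s}.
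\]
Thus, $H(\sigma)$ is the Shannon entropy of a superset of a given label whose size follows $\sigma$ and which is uniform given its size. It equals $\log\binom{K-1}{m-1}$ if all sets have size $m$, and its largest possible value is $(K-1)\log2$. The following theorem gives the guarantee that remains.

\begin{theorem}\label{thm:upper}
For every $P$, every learner, and every annotator with size distribution $\sigma$,
\[
\err\le\Delta\Big(\epsilon,\ \frac{t\,H(\sigma)}{n+1}\Big).
\]
\end{theorem}

\begin{proof}
Describe $S_i$ relative to the true label by
\[
V_i=\{(y-y_i)\bmod K: y\in S_i\setminus\{y_i\}\}\subseteq\{1,\dots,K-1\},
\]
and let $V=(V_i)_{i\in\mathcal I_1}$. Then $\hat f$ is a function of $V$ and $G=(\mathcal I_1,\mathcal D_\text{train})$. By Lemma~\ref{lem:info}, it suffices to show that the conditional mutual information $J=I(V;\mathcal D_\text{calib}\mid G)$ is at most $tH(\sigma)$.

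Write $\Ent$ for Shannon entropy and $\sigma^{(i)}$ for the distribution of $|S_i|$. Given $|S_i|=s$, the set $V_i$ has at most $\binom{K-1}{s-1}$ values, so $\Ent(V_i)\le H(\sigma^{(i)})$. The split is independent of $V_1,\dots,V_N$, and $H$ is concave. Therefore,
\[
J\le\Ent(V\mid\mathcal I_1)\le\frac tN\sum_{i=1}^N\Ent(V_i)\le\frac tN\sum_{i=1}^N H(\sigma^{(i)})\le tH(\sigma).\qedhere
\]
\end{proof}

Knowledge about the annotator can be used to bound $J$ more tightly. Under separate annotation, $J=0$, and we recover $\err\le\epsilon$ exactly. If the annotator uses $\mathcal D$ only to select one of $M$ fixed supermodels, which then annotates separately, then $J\le\log M$.

Independence of the precise data cannot be relaxed to exchangeability. Let $t=1$ and $K-1>1/\epsilon$, let the $N+1$ instances be a random permutation of $1,\dots,N+1$, and let all labels be $1$. The annotator can infer $x_{new}$ and add the label $2+(x_{new}\bmod(K-1))$ to every set. The learner reads off this residue. It puts all mass on the added label at instances with this residue, and is uniform on the candidate set elsewhere. For large $n$, fewer than $k$ calibration instances have this residue, so $q=1/2$ and the coverage is zero.

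For large candidate sets, $H(\sigma)$ is of order $K$. One may hope that sensible learners cannot absorb this much information. For optimistic learners, this is indeed the case, however rich their hypothesis space.

\begin{theorem}\label{thm:optimistic}
For every $P$, every annotator, and every optimistic learner,
\[
\err\le\Delta\Big(\epsilon,\ \frac{t\log K}{n+1}\Big).
\]
\end{theorem}

\begin{proof}
For $v\in\mathcal Y^{\mathcal I_1}$, put $\Phi(f,v)=\sum_{i\in\mathcal I_1}L(v_i,f(x_i))+\Omega(f)$. The objective \eqref{eq:opt} is $\Phi_O(f)=\min\{\Phi(f,v):v\in\prod_{i\in\mathcal I_1}S_i\}$. Let $V$ be the lexicographically first vector attaining this minimum for $\hat f$. For all $f\in\mathcal H$,
\[
\Phi(f,V)\ge\Phi_O(f)\ge\Phi_O(\hat f)=\Phi(\hat f,V).
\]
Hence $\hat f$ minimizes $\Phi(\cdot,V)$. Any other minimizer gives equality throughout, so it also minimizes $\Phi_O$ and comes after $\hat f$ in the order. The learner therefore returns the same $\hat f$ when it is run on the singletons $\{V_i\}$. Thus, $\hat f$ is a function of the training instances and of $V$, which has at most $K^t$ values. Lemma~\ref{lem:info} applies with $J\le t\log K$.
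\end{proof}

The last step shows that any learner can be given this guarantee: use it only to choose one label per training instance, and retrain from scratch on these labels.

Both proofs look wasteful. They treat every false candidate as a message about the calibration data, although the annotator does not know which points will be used for calibration, nor which candidate sets the learner will get to read. They also ignore that $\Emax$ must cover entire candidate sets. Nevertheless, neither bound can be improved. Below, the \emph{worst case} is the supremum of $\err$ over all instance spaces, all $P$, and the annotators and learners specified.

\begin{theorem}\label{thm:sharp}
Fix $K$ and $\epsilon$, and let $n\to\infty$ with $t/n\to\rho\in(0,\infty)$.
\begin{enumerate}
\item[(a)] Fix $\sigma$ with $H(\sigma)>0$. The worst case over annotators with size distribution $\sigma$ and arbitrary learners converges to $\Delta(\epsilon,\rho H(\sigma))$.
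\item[(b)] If all sets have size $m$, where $2\le m<K$, the limit in (a) is unchanged when only maximizers of the likelihood \eqref{eq:lik} over finite hypothesis spaces are allowed.
\item[(c)] The worst case over all annotators and optimistic learners converges to $\Delta(\epsilon,\rho\log K)$. If $K\ge3$ and $L$ is required to be the log-loss, its lower limit is still at least $\Delta(\epsilon,\rho\log(K-1))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:optimistic}. For the lower bounds, we use Lemma~\ref{lem:plant}. In that construction, an instance consists of many features $x^1,\dots,x^M$. The annotator selects a feature $W$ that is atypical on the sample and derives all candidate sets from it. The learner then recognizes $W$ from whichever $t$ points it receives.

(a) Fix $\delta$ with $\epsilon<\delta<\Delta(\epsilon,\rho H(\sigma))$. By continuity, there is an $\epsilon'\in(0,\epsilon)$ with
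\begin{equation}\label{eq:slack}
\kl(\epsilon'\|\delta)<\rho H(\sigma).
\end{equation}
Let the label always be $1$. A feature value is a pair $u=(g,T)$ of a flag $g\in\{0,1\}$ and an independent set $T\ni1$, whose size follows $\sigma$ and which is uniform given its size. The flag equals $1$ with probability $\delta$ under $\nu$ and with probability $\epsilon'$ under $\mu$. Under $\mu$, we set $S=T$. The quantities in Lemma~\ref{lem:plant} are
\[
a=\kl(\epsilon'\|\delta),\qquad b=\kl(\epsilon'\|\delta)+H(\sigma),
\]
so its condition $(1+\rho)a<\rho b$ is exactly \eqref{eq:slack}.

Write $x_i^w=(g_i^w,T_i^w)$. The choice of $W$ depends on the data only through the flags, so the sets $S_i=T_i^W$ have size distribution exactly $\sigma$. Since $\epsilon'<\delta$, maximizing the statistic $\Gamma_w$ of the lemma amounts to the following rule:
\begin{equation}\label{eq:rule}
\text{among all $w$ with $T_i^w=S_i$ for every $i\in\mathcal I_1$, minimize }\sum_{i\in\mathcal I_1}g_i^w .
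\end{equation}
Let $F$ be the event that $W$ is the unique solution of \eqref{eq:rule} and that fewer than $k$ calibration points have $g_j^W=1$. Under the planted distribution, $F$ has probability $1-o(1)$, by part (ii) of the lemma and the law of large numbers, as $\epsilon'<\epsilon$. By part (i), the same holds under the actual distribution.

We use classifiers $f_w(x)=\phi(x^w)$, where the probability vectors $\phi(g,T)$ satisfy
\begin{equation}\label{eq:sep}
\min_{y\in T}\phi(0,T)_y\ \ge\ \tau\ >\ \phi(1,T)_1\qquad\text{for all }T
\end{equation}
with some fixed $\tau$. Suppose the learner returns $f_w$ for a solution $w$ of \eqref{eq:rule}. On $F$, we then have $\hat f=f_W$ and $q\le1-\tau$, so the true label is missed whenever $g_{new}^W=1$. The test point is independent of $(W,F)$ and its features follow $\nu$, which gives
\[
\err\ge\delta\,\mathbb P(F)=\delta-o(1).
\]
To satisfy \eqref{eq:sep}, let $\phi(0,T)$ be uniform on $T$, let $\phi(1,T)$ be the point mass on label $2$, and take $\tau=1/K$. Letting $\delta$ increase to $\Delta(\epsilon,\rho H(\sigma))$ proves (a). For (b) and (c), it remains to choose $\phi$ such that \eqref{eq:sep} holds and the learner in question, with $\mathcal H=\{f_1,\dots,f_M\}$ and $\Omega=0$, implements \eqref{eq:rule}. Note that $w=W$ always matches all the sets.

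(b) Let $\phi(g,T)$ spread the mass $1-\eta g$ uniformly on $T$ and the mass $\eta g$ uniformly on its complement, where $\eta>0$ is so small that $(1-\eta)^t>1-1/m+\eta$. Then \eqref{eq:sep} holds with $\tau=1/m$. A factor of \eqref{eq:lik} equals $1-\eta g_i^w$ if $T_i^w=S_i$ and is at most $1-1/m+\eta$ otherwise. A single mismatch thus costs more than $t$ flags, and likelihood maximization is \eqref{eq:rule}.

(c) Take $\sigma_1=1/K$ and $\sigma_2=1-1/K$. Then $T=\{1,v\}$ with $v$ uniform on $\mathcal Y$, and $H(\sigma)=\log K$. Let $\phi(0,T)$ be uniform on $T$, and let the $\phi(1,T)$ be distinct vectors with first entry below $1/2$. Then \eqref{eq:sep} holds with $\tau=1/2$. As $\phi$ is injective, we may define
\[
L\big(y,\phi(g,\{1,v\})\big)=g+(t+1)\big(\mathbf 1\{y\ne v\}+\mathbf 1\{y=1\}\big).
\]
Its minimum over $y\in S_i$ is $g+(t+1)\mathbf 1\{T\ne S_i\}+(t+1)\mathbf 1\{S_i=\{1\}\}$. The last term does not depend on the hypothesis, so minimizing \eqref{eq:opt} is \eqref{eq:rule}.

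For the log-loss, take $\sigma_2=1$, so that $H(\sigma)=\log(K-1)$. Let $\phi(g,\{1,v\})$ put mass $\frac23(1-\eta g)$ on $v$, mass $\frac13(1-\eta g)$ on $1$, and mass $\eta g$ on the remaining labels, where $0<\eta\le1/3$ and $(1-\eta)^t>1/2$. Then \eqref{eq:sep} holds with $\tau=1/3$. The largest probability in $S_i$ is $\frac23(1-\eta g)$ in case of a match and at most $\frac13$ otherwise, which again yields \eqref{eq:rule}.
\end{proof}

In particular, drawing the split at random after annotation gives no protection in the limit. The label in this proof is constant, however, so one may suspect that a better procedure would notice the problem. It could test the candidate sets for dependence, use cross-validation, or avoid splitting altogether. To rule this out, call any randomized map from the annotated data and $x_{new}$ to a subset of $\mathcal Y$ a \emph{procedure}. We even allow it to know the true labels $y_1,\dots,y_N$ and the marginal distribution of the instances.

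\begin{theorem}\label{thm:universal}
Let $m$ divide $K$, with $2\le m<K$, and let $n\to\infty$ with $t/n\to\rho\in(0,\infty)$. Let $\delta$ be a multiple of $m/K$ such that
\[
0<\delta<\Delta\Big(\epsilon,\ \rho\log\binom{K-1}{m-1}\Big).
\]
There are a learner, separately annotated distributions $Q_1,\dots,Q_M$, and a distribution $P$ with an annotator, all depending on $n$ and with candidate sets of size $m$, such that the following holds.
\begin{enumerate}
\item[(a)] Under each $Q_w$, the prediction set of $\Emax$ has expected size $(1-\delta)K+o(1)$.
\item[(b)] Every procedure whose expected size is at most $s$ under each $Q_w$ has coverage at most $s/K+o(1)$ under $P$ and the annotator.
\end{enumerate}
The $o(1)$ terms are uniform in $w$ and in the procedure.
\end{theorem}

\begin{proof}
Choose $0<\epsilon'<\min(\epsilon,\delta)$ with $\kl(\epsilon'\|\delta)<\rho\log\binom{K-1}{m-1}$. We apply Lemma~\ref{lem:plant} again. A feature value $u$ is now an ordered partition of $\mathcal Y$ into blocks of size $m$, and $\nu$ is uniform. Let $C(u)$ be the union of the first $(1-\delta)K/m$ blocks. Under $\mu$, draw $u\sim\nu$, draw $y$ with probability $\lambda(u,y)/K$, where
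\[
\lambda(u,y)=\begin{cases}(1-\epsilon')/(1-\delta)&\text{if }y\in C(u),\\ \epsilon'/\delta&\text{otherwise,}\end{cases}
\]
and let $S$ be the block containing $y$.

By symmetry, $y$ is uniform on $\mathcal Y$, and $S$ is uniform on the sets of size $m$. Since $y\notin C(u)$ with probability $\epsilon'$, we have $a=\kl(\epsilon'\|\delta)$. The function $\lambda(u,\cdot)$ is constant on blocks, so for the block $S$ containing $y$,
\[
\gamma(u,S)=\frac mK\binom Km\lambda(u,y)=\binom{K-1}{m-1}\lambda(u,y).
\]
Hence $b=a+\log\binom{K-1}{m-1}$, and the condition of the lemma holds. We take $P$, the $Q_w$, and the annotator from the lemma. The learner returns $f_w(x)=\lambda(x^w,\cdot)/K$ for a maximizer $w$ of $\Gamma_w$.

(a) Under $Q_w$, with probability $1-o(1)$, the unique maximizer is $w$ and fewer than $k$ calibration labels lie outside $C(x_j^w)$. By symmetry, this probability is the same for all $w$. On this event, $q$ is the smaller of the two possible scores, and $\mathcal T(x)=C(x^w)$ has size $(1-\delta)K$.

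(b) The instances have the same marginal distribution $\nu^M$ under $P$ and under every $Q_w$. By part (i) of the lemma, the distribution of the procedure's entire input under $P$ and the annotator is therefore within $o(1)$, in total variation, of a mixture of its distributions under the $Q_w$. Its expected size under $P$ is thus at most $s+o(1)$. Under $P$, the label $y_{new}$ is uniform and independent of the input, so the coverage is the expected size divided by $K$.
\end{proof}

Taking the largest admissible $\delta$, we see that a procedure that is as efficient as $\Emax$ on separately annotated data improves the worst case in Theorem~\ref{thm:sharp}(a) by at most $m/K$. The construction also explains why the failure goes unnoticed. The data is asymptotically indistinguishable from an independent sample for which the learner has found the exact conditional class probabilities. Moreover, with probability $1-o(1)$, the classifier is constant on each calibration candidate set. The minimum, mean, weighted, and pooled score sets of \citet{javanmardi2023} then give the same predictions as $\Emax$ with probability $1-o(1)$, and fail in the same way.

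Theorems~\ref{thm:upper} and~\ref{thm:universal} together determine the price of a repair. Suppose we calibrate at level $\epsilon$ and want miscoverage at most $\alpha$, where $\epsilon<\alpha<1-m/K$, for all annotators with sets of size $m$. By Theorem~\ref{thm:upper}, it suffices that
\begin{equation}\label{eq:price}
\frac{n+1}{t}\ \ge\ \frac{\log\binom{K-1}{m-1}}{\kl(\epsilon\|\alpha)} .
\end{equation}
Conversely, let $m$ divide $K$, and suppose that $n/t$ has a positive limit below the right-hand side of \eqref{eq:price} with $\alpha+m/K$ in place of $\alpha$. Then Theorem~\ref{thm:universal} applies with some $\delta\in(\alpha,\alpha+m/K]$. Every procedure that is valid at level $\alpha$ has expected size at least $(1-\alpha)K-o(1)$ under some $Q_w$. This is no better than random guessing, and strictly worse than $\Emax$. So \eqref{eq:price} is optimal among all procedures, including its leading constant as $m/K\to0$.

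\section{Numerical Illustration}

Table~\ref{tab:values} evaluates the limits in Theorem~\ref{thm:sharp} for $K=100$ and $\epsilon=0.1$. The entries are values of the formula, not results of simulations. The ratio $\rho=9$ is the one used by \citet{javanmardi2023} for their benchmark datasets.

\begin{table}[ht]
\caption{Asymptotic worst-case coverage of $\Emax$ for $K=100$ and nominal coverage $0.9$.}
\label{tab:values}
\centering
\begin{tabular}{llcccccc}
\toprule
&&Nats per&\multicolumn{5}{c}{$\rho=\lim t/n$}\\
\cmidrule(l){4-8}
Candidate sets&Learner&point&$9$&$1$&$0.1$&$0.01$&$0.001$\\
\midrule
99\% precise, 1\% of size 2&any&0.102&0.26&0.72&0.85&0.89&0.90\\
Size 2&any, or likelihood&4.595&0.00&0.00&0.45&0.79&0.87\\
Size 10&any, or likelihood&28.18&0.00&0.00&0.03&0.56&0.81\\
Arbitrary&any&68.62&0.00&0.00&0.00&0.34&0.75\\
Arbitrary&optimistic&4.605&0.00&0.00&0.45&0.79&0.87\\
\bottomrule
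\end{tabular}
\end{table}

The first row shows that very little ambiguity suffices. With a 90/10 split, one false candidate on one instance in a hundred can lower the coverage to $0.26$. The last row shows that an optimistic learner facing arbitrary candidate sets is about as safe as a general learner facing pairs. These are worst cases, and we do not claim that the experiments of \citet{javanmardi2023}, in which $\Emax$ over-covers, were affected.

\section{Conclusion}

This paper determines what conformal prediction guarantees when partial labels are always correct but are produced with knowledge of the whole dataset. The worst-case miscoverage is an explicit function of the nominal level, the split ratio, and the entropy of the false candidates, and it is essentially shared by all equally efficient procedures. Where possible, the data should therefore be split before an annotating model is fitted. If this is no longer possible, Theorems~\ref{thm:upper} and~\ref{thm:optimistic} show how a smaller training fraction, a stricter level, and hard disambiguation restore a guarantee.

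Some questions remain open. The extremal constructions use exponentially many features, and it would be useful to know the loss for common models such as softmax regression. Theorem~\ref{thm:universal} assumes a fixed set size dividing $K$ and leaves a gap of $m/K$, so the exact optimum over all procedures is not known for a small number of classes.

\appendix

\section{Miscoverage and Mutual Information}

Bounding selection bias by description length or mutual information is an idea of \citet{dwork2015} and \citet{russo2016}. For inductive CP, \citet{sharma2023} prove a high-probability bound in terms of $\kl$, with an additional term of order $(\log n)/n$. The following version in expectation has no such term, and so reduces to the usual guarantee when $J=0$. Related $\kl$ bounds for beta variables are given by \citet{perrault2024}.

\begin{lem}\label{lem:info}
Let $V$ be a function of $\mathcal D$, the candidate sets, and the split that takes finitely many values. Suppose that $\hat f$ is a function of $V$ and $G=(\mathcal I_1,\mathcal D_\text{train})$, and let $J=I(V;\mathcal D_\text{calib}\mid G)$. Then $\err\le\Delta(\epsilon,J/(n+1))$.
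\end{lem}

\begin{proof}
If $k=0$, then $\err=0$, so assume $1\le k\le n$. Let $f_v$ be the classifier determined by $G$ and the value $v$. Let $R_v$ be the probability, over a fresh point $(x,y)\sim P$, that $1-f_v(x)_y$ exceeds the $k$th largest of the precise scores $1-f_v(x_j)_{y_j}$, $j\in\mathcal I_2$. As $\Emax$ dominates the precise scores, $\err\le\delta:=\mathbb E R_V$.

Fix $v$ and condition on $G$. The precise scores are independent with a common distribution function $F_v$, so they can be represented as $F_v^{-1}(U_j)$ with independent uniform $U_j$. Since $F_v(F_v^{-1}(u))\ge u$, we have $R_v\le1-U_{(n+1-k)}$. Thus, $R_v$ is stochastically dominated by $B\sim\mathrm{Beta}(k,n+1-k)$, as in \citet{vovk2012}. With $(z)_\ell$ denoting the rising factorial, $\mathbb E B^\ell=(k)_\ell/(n+1)_\ell$. For $\theta\in[0,1)$, this gives
\[
\mathbb E(1-\theta B)^{-(n+1)}=\sum_{\ell\ge0}\frac{(n+1)_\ell}{\ell!}\,\theta^\ell\,\frac{(k)_\ell}{(n+1)_\ell}=(1-\theta)^{-k}\le(1-\theta)^{-\epsilon(n+1)} .
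\]
Hence $e_v=\big((1-\theta)^\epsilon/(1-\theta R_v)\big)^{n+1}$ satisfies $\mathbb E[e_v\mid G]\le1$.

Put $p(v)=\mathbb P(V=v\mid G)$ and $p'(v)=\mathbb P(V=v\mid G,\mathcal D_\text{calib})$, so that $J=\mathbb E\log(p'(V)/p(V))$. By Jensen's inequality,
\[
\mathbb E\log e_V-J\le\log\mathbb E\,\frac{e_V\,p(V)}{p'(V)}\le\log\mathbb E\sum_v p(v)\,e_v\le0 .
\]
As $r\mapsto-\log(1-\theta r)$ is convex, it follows that
\begin{equation}\label{eq:theta}
\epsilon\log(1-\theta)-\log(1-\theta\delta)\le\frac J{n+1}\qquad\text{for all }\theta\in[0,1).
\end{equation}
If $\delta\le\epsilon$, we are done. Since $J$ is finite, letting $\theta\to1$ excludes $\delta=1$. Otherwise, take $\theta=\frac{\delta-\epsilon}{\delta(1-\epsilon)}$. Then $1-\theta=\frac{\epsilon(1-\delta)}{\delta(1-\epsilon)}$ and $1-\theta\delta=\frac{1-\delta}{1-\epsilon}$, so the left-hand side of \eqref{eq:theta} equals $\kl(\epsilon\|\delta)$.
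\end{proof}

\section{Imitating an Independent Sample}

The next lemma adapts tools from information theory, with the features of the sample serving as a random codebook. The annotator is a likelihood encoder \citep{song2016}, and part (i) is a soft covering argument \citep{wyner1975}. Its combination with the decoding step in part (ii) follows the pattern of coding with side information and hybrid coding \citep{gelfand1980,minero2015}.

Let $\nu$ be a distribution with full support on a finite set $\mathcal U$, and let $\mu$ be a distribution of triples $(u,y,S)$ with $u\in\mathcal U$ and $y\in S\subseteq\mathcal Y$. Subscripts denote marginals. Assume that $\mu_{uy}$ and $\nu\otimes\mu_y$ have the same support. With $0/0=0$, put
\begin{align*}
\lambda(u,y)&=\frac{\mu_{uy}(u,y)}{\nu(u)\,\mu_y(y)}, & a&=\mathbb E_\mu\log\lambda=\KL(\mu_{uy}\,\|\,\nu\otimes\mu_y),\\
\gamma(u,S)&=\frac{\mu_{uS}(u,S)}{\nu(u)\,\mu_S(S)}, & b&=\mathbb E_\mu\log\gamma=\KL(\mu_{uS}\,\|\,\nu\otimes\mu_S).
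\end{align*}
For an integer $M$, let $\mathcal X=\mathcal U^M$ and $P=\nu^M\otimes\mu_y$. For $w\le M$, define
\[
\Lambda_w=\prod_{i=1}^N\lambda(x_i^w,y_i),\qquad\Gamma_w=\prod_{i\in\mathcal I_1}\gamma(x_i^w,S_i).
\]
Let $Q_w$ be the distribution of $(x,y,S)$ under which $(x^w,y,S)\sim\mu$ and the other features are independent draws from $\nu$. We compare two distributions of $\big(W,(x_i,y_i,S_i)_{i\le N}\big)$.
\begin{itemize}
\item Under the \emph{actual} distribution, $\mathcal D\sim P^N$. The annotator chooses $W=w$ with probability proportional to $\Lambda_w$ and then draws the sets $S_i\sim\mu(\cdot\mid x_i^W,y_i)$ independently.
\item Under the \emph{planted} distribution, $W$ is uniform, and the triples are independent draws from $Q_W$.
\end{itemize}

\begin{lem}\label{lem:plant}
Let $n\to\infty$ with $t/n\to\rho\in(0,\infty)$, and suppose that $(1+\rho)a<\rho b$. Then $M=M(n)$ can be chosen such that
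\begin{enumerate}
\item[(i)] the total variation distance between the actual and the planted distribution tends to $0$;
\item[(ii)] under the planted distribution, $W$ is the unique maximizer of $\Gamma_w$ with probability tending to $1$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $(1+\rho)a<r_1<r<r_2<\rho b$ and let $M=\lceil e^{nr}\rceil$.

(i) Let $Z=\frac1M\sum_w\Lambda_w$. The planted probability of an outcome with $W=w$ is
\[
\frac{\Lambda_w}{M}\,P^N(\mathcal D)\prod_{i=1}^N\mu(S_i\mid x_i^w,y_i),
\]
and its actual probability is this quantity divided by $Z$. The total variation distance is therefore $\mathbb E(1-Z)_+$, where $\mathcal D\sim P^N$.

Put $\Lambda_w'=\Lambda_w\mathbf 1\{\Lambda_w\le e^{nr_1}\}$ and $Z'=\frac1M\sum_w\Lambda'_w\le Z$. Given the labels, the $\Lambda_w$ are independent and identically distributed with mean $1$. The $\Lambda'_w$ thus have a common conditional mean $\beta\le1$ and conditional second moment at most $e^{nr_1}$. Consequently,
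\[
\mathbb E(1-Z)_+\le\mathbb E(1-\beta)+\mathbb E|Z'-\beta|\le\mathbb E(1-\beta)+\sqrt{e^{nr_1}/M}.
\]
The last term tends to $0$ because $r_1<r$. By a change of measure, $\mathbb E\beta$ is the probability that $\sum_{i\le N}\log\lambda(u_i,y_i)\le nr_1$ for independent draws from $\mu$. It tends to $1$ by the law of large numbers, since $Na/n\to(1+\rho)a<r_1$.

(ii) Under the planted distribution, $\frac1n\log\Gamma_W\to\rho b>r_2$ in probability. Given $W$, the values $x_i^w$ of any other feature $w$ are independent draws from $\nu$, independent of the candidate sets. Hence $\Gamma_w$ has conditional mean $1$. By Markov's inequality and a union bound, the probability that $\Gamma_w\ge e^{nr_2}$ for some $w\ne W$ is at most $Me^{-nr_2}$, which tends to $0$.
\end{proof}

\end{document}
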